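# The DC-link time constant $2\sqrt2/\omega$ is the exact threshold for plug-and-play local stability of lightly loaded matching-controlled converter networks

Claude

*Autonomous unpublished manuscript*

*A converter under matching control rotates its AC voltage at a speed proportional to its DC voltage, and thereby obeys the equations of a synchronous machine. The control was proposed as a plug-and-play design. It has remained unclear which condition on the converter alone makes it stable in networks of any size once the dynamics of the lines are kept.*

*We find this condition for the averaged, balanced model with LC filters, RL lines and impedance loads. If every converter satisfies $\omega C_{dc}/G_{dc}\le\tau<2\sqrt2$, then every lightly loaded steady state of every connected islanded network is locally exponentially stable, up to a phase shift. The admissible load level depends only on $\tau$ and on an upper bound for the R/X ratios. It does not depend on the size, the topology or the line strengths. On radial networks, light load can be read off the power flow. On meshed networks, the condition also involves the loss penalty factors. Above $2\sqrt2$, two unloaded converters joined by a suitable RL branch, filters included, are unstable. For grid-connected networks we give explicit matrix inequalities that imply local stability without DC-side damping and without the light-load assumption. Up to their boundary, they are necessary for undamped converters on capacitor-free networks with a small uniform R/X ratio.*

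## 1 Introduction

A synchronous machine stores a power imbalance in its rotor and signals it through its frequency. A DC/AC converter stores the same imbalance in its DC capacitor. The matching control of Jouini [1] makes the two devices equivalent through the law

$$\dot\theta=\eta\,v_{dc},$$

which needs one integrator and no AC measurement. The capacitance $C_{dc}$ acts as inertia and the conductance $G_{dc}$ as damping.

The thesis [1] asks for plug-and-play properties, which hold however many devices are connected. It proves passivity, gives a sufficient stability condition for one converter with a resistive load, and simulates networks of two converters. The passivity holds for every modulation signal, so it does not decide whether converters synchronize.

Two difficulties arise in networks. First, a lossy inductive line can damp oscillations below the grid frequency negatively, and this effect grows with the strength of the line. Second, a large network has arbitrarily slow modes. Continuity from the unloaded state therefore gives no load margin that is uniform in the size of the network.

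We overcome both and obtain the following results on local exponential stability.

- **The threshold (Theorem 4.5).** The bound $\omega C_{dc}/G_{dc}\le\tau<2\sqrt2$ gives stability on all islanded networks with bounded R/X ratios, under a light-load condition whose constant is the same for all of them. The number $2\sqrt2$ cannot be increased when the filter inductors are counted as part of the network. At 50 Hz it corresponds to a time constant of 9.0 ms.
- **No damping (Theorems 5.1 and 5.2).** A grid-connected network is stable for every $G_{dc}\ge0$ if its susceptance dominates the reactive powers and the capacitances in an explicit sense. The criterion is sharp for capacitor-free networks with small uniform losses.
- **Radial networks (Theorem 6.1).** On trees, including both topologies of [1], the light-load condition reduces to a voltage band and a bound on the loads and reactive losses.

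Section 2 sets up the model and Section 3 reviews earlier certificates. Section 4 proves the threshold and Section 5 treats undamped converters. Section 6 applies the threshold to radial and meshed topologies, and Section 7 lists what remains open.

## 2 Modeling of a network of matched converters

Balanced three-phase signals are written as complex numbers in the $(\alpha\beta)$-frame, with $j=\sqrt{-1}$. A bar denotes the complex conjugate and a star the conjugate transpose.

### 2.1 The averaged network model

**Assumption 2.1 (Network).** The network is a finite connected graph. Its nodes are a nonempty set $\mathcal C$ of converter nodes and a set $\mathcal B$ of buses. Each branch $e$ is a resistance $R_e>0$ in series with an inductance $L_e>0$. Filter inductors count as branches. A node may carry loads to ground, each a resistance $R>0$ in series with an inductance $L\ge0$. A bus may also carry a capacitor $C_n$ to ground. Loads and capacitors are called *shunts*.

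The network is islanded, except in Section 5. Converter $k\in\mathcal C$ imposes the voltage $\frac12m_kv_k$ on its node, delivers the current $i_k$, and obeys

$$\dot\theta_k=\eta_kv_k,\qquad m_k=j\mu_ke^{j\theta_k},\qquad C_{dc,k}\dot v_k=i_{dc,k}-G_{dc,k}v_k-\tfrac12\operatorname{Re}(\bar m_ki_k).\tag{1}$$

Here $\eta_k,\mu_k,C_{dc,k}>0$ and $i_{dc,k}\in\mathbb R$ are constant. The conductance $G_{dc,k}\ge0$ includes any proportional control of the DC source. All parameters may differ between converters. By [1], these are also the equations of round-rotor machines with constant field current.

**Definition 2.2 (Stable steady state).** In a *steady state*, the DC voltages $v_k$ are constant and the node voltages are $V_ne^{j\omega t}$, with $\omega>0$. We call it *stable* if the linearization in the rotating frame has all its eigenvalues in the open left half-plane, except for a simple eigenvalue $0$ in the islanded case.

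That eigenvalue comes from the rotational symmetry. Solutions starting near a stable steady state converge to it exponentially, up to a constant phase shift.

At a steady state we put

$$M_k=\omega C_{dc,k}v_k^2,\qquad D_k=G_{dc,k}v_k^2,\qquad X=\omega L.$$

Both $M_k$ and $D_k$ are powers, and $M_k/D_k=\omega C_{dc,k}/G_{dc,k}$. For each circuit element, let $\kappa(u)$ be $ju$ times its admittance at the frequency $u\omega$:

$$\kappa(u)=\frac{ju}{R+juX}\quad\text{for a branch or load},\qquad \kappa(u)=-u^2\omega C_n\quad\text{for a capacitor}.$$

Note that $\kappa(-u)=\overline{\kappa(u)}$. Let $\mathcal K(u)$ be the nodal matrix formed from these values. Then

$$\bar V_n(\mathcal K(1)V)_n=Q_n+jP_n,\tag{2}$$

where $P_n$ and $Q_n$ are the active and reactive power delivered at a converter node. Both are zero at a bus.

### 2.2 Linearization at a steady state

We measure the Laplace variable $s$ in units of $\omega$. Let $Y(s)$ be the admittance matrix seen from $\mathcal C$, and let $K(s)=sY(s)$. Let $M,D,Q,E$ be the diagonal matrices with entries $M_k,D_k,Q_k,V_k$, for $k\in\mathcal C$.

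**Lemma 2.3 (Characteristic matrix).** *The eigenvalues of the linearization in $\operatorname{Re}s\ge0$ are, with multiplicity, the zeros of $\det T$, where*

$$T(s)=Ms^2+Ds-Q+\tfrac12\big[E^*K(s+j)E+EK(s-j)E^*\big].\tag{3}$$

*Proof.* Take the capacitor voltages and a set of independent inductor currents as the state of the network. With the converter nodes grounded, the network is asymptotically stable. Indeed, on a motion without dissipation all branch currents vanish, so all node voltages are equal and hence zero. Its characteristic polynomial $\chi$ is therefore Hurwitz.

Let $x$ be the deviation of the angles. By (1), the relative deviation of the DC voltages is $sx$. The converter voltages then deviate by $E(s+j)x$, and the currents by $\delta i=K(s+j)Ex$. Multiplying the DC equation by $v_k$ and linearizing gives

$$(Ms^2+Ds)x+\operatorname{Re}(E^*\delta i)-Qx=0,$$

with the real part taken in the time domain. This is $T(s)x=0$. By the Schur determinant formula, the characteristic polynomial of the linearization is a constant multiple of $\chi(s+j)\chi(s-j)\det T(s)$. ∎

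The matrix $T$ is real rational and analytic in $\operatorname{Re}s\ge0$, and $T(s)/s^2\to M$ at infinity. In the islanded case, (2) gives $T(0)\mathbf 1=0$.

An angle oscillation at frequency $\nu$ excites the network at the two frequencies $\nu\pm1$. For $x\in\mathbb C^{\mathcal C}$, let $p$ and $q$ be the node voltages of these two responses. They satisfy

$$p_k=V_kx_k,\quad q_k=\bar V_kx_k\ \text{ on }\mathcal C,\qquad \mathcal K(1+\nu)p=\mathcal K(\nu-1)q=0\ \text{ on }\mathcal B.\tag{4}$$

At a converter node,

$$2(T(j\nu)x)_k=2(j\nu D_k-\nu^2M_k-Q_k)x_k+\bar V_k(\mathcal K(1+\nu)p)_k+V_k(\mathcal K(\nu-1)q)_k.\tag{5}$$

Since $\operatorname{Im}\kappa(u)\ge0$ for $u\ge0$, it follows that

$$\operatorname{Im}x^*T(j\nu)x\ \ge\ \nu\,x^*Dx+\tfrac12\operatorname{Im}p^*\mathcal K(1+\nu)p\ \ge\ \nu\,x^*Dx\qquad(\nu\ge1).\tag{6}$$

*To summarize*, the network can supply negative damping only in the band $|\nu|<1$.

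## 3 Review of stability certificates for converter networks

**Matching control and machines.** Sufficient conditions for global stability of one converter with a load are given in [1, 2]. Natarajan and Weiss [4] give sufficient conditions for almost global stability of one machine on an infinite bus. Jouini and Sun [3] prove local stability of a network of identical matched converters under an $\mathcal H_\infty$ condition built from the whole network, which calls for sufficient DC and AC damping. That stator resistance can destabilize a single machine is classical; see [5].

**Line dynamics.** Strong lines can destabilize droop and oscillator-based control [6], and Groß [7] studies how to compensate for this. Häberle et al. [8] obtain local conditions for droop control. They assume a small uniform R/X ratio, neglect the steady-state angle differences, and bound the product of droop gain and line susceptance. Bus-level conditions for heterogeneous devices are given in [9], and the role of the network state is studied in [12].

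**Multipliers.** Pates and Mallada [10] use a common multiplier to obtain certificates that do not depend on the network size. Closest to our method is the work of Vorobev et al. [11]. They combine a homotopy with a $2\times2$ multiplier common to all lines, and observe that only the extreme R/X ratios need to be checked. Their multipliers are chosen heuristically or computed numerically for given device admittances, and they leave the dependence on the operating point to further research.

We use this multiplier and homotopy strategy. We also use two standard devices: weighting a directed Laplacian by its left null vector, and a Caccioppoli estimate. The new ingredients are a closed-form multiplier that reaches the exact threshold for matching control, and an estimate that carries it to loaded networks uniformly in their size.

## 4 Plug and play properties of a network of matched converters

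### 4.1 Lightly loaded steady states

We fix an orientation $e=(k,n)$ of each branch and write $\Delta\zeta=\zeta_k-\zeta_n$. In this section all $V_n$ are nonzero.

**Definition 4.1 (Penalty factors).** Nonzero complex numbers $\pi_n$, positive on $\mathcal C$, are *penalty factors* if the branch quantities

$$f_{kn}=\tfrac12\kappa_e(1)\big(\pi_k\bar V_kV_n-\pi_n\bar V_nV_k\big)=-f_{nk}$$

satisfy

$$\sum_nf_{kn}=0\quad(k\in\mathcal B),\qquad \operatorname{Re}\sum_nf_{kn}=0\quad(k\in\mathcal C).\tag{7}$$

These equations say that $\pi$ is a left null vector of the power-flow Jacobian, like the loss factors of economic dispatch. They involve static data only. At no load, that is, with equal voltages and no shunts, $\pi=\mathbf 1$.

For a branch $e=(k,n)$ and a node $n$, put

$$b_e=\frac{|V_kV_n|}{X_e},\qquad \delta_e=\Big|\log\frac{V_k}{V_n}\Big|+\Big|\log\frac{\pi_k}{\pi_n}\Big|,\qquad \ell_n=\sum_{e\ni n}b_e\delta_e^2+\sum_{\text{shunts at }n}|V_n|^2|\kappa(1)|,$$

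with principal logarithms. The last sum adds up the apparent powers of the shunts. The quantity $b_e|\log(V_k/V_n)|^2$ measures the reactive loss in a branch, so a strong branch may carry a large flow and still contribute little. For a function $\zeta$ on the nodes, define

$$\mathcal L(\zeta)=\sum_n\ell_n|\zeta_n|^2,\qquad \mathcal E(\zeta)=\sum_eb_e|\Delta\zeta|^2,\qquad \mathcal D(\zeta)=\sum_{k\in\mathcal C}D_k|\zeta_k|^2.$$

**Definition 4.2 (Light load).** A steady state is *$\varepsilon$-light* if it has penalty factors such that $\delta_e\le\varepsilon$ for all branches, $|\arg\pi_n|\le\varepsilon$ for all nodes, and

$$\mathcal L(\zeta)\le\varepsilon\big(\mathcal E(\zeta)+\mathcal D(\zeta)\big)\quad\text{for all }\zeta.\tag{8}$$

**Remark 1 (Local test).** Suppose that the filter branches $e=(k,n)$ pair the converters one-to-one with the buses. Since $|\zeta_n|^2\le2|\zeta_k|^2+2|\Delta\zeta|^2$, inequality (8) holds if every such unit satisfies

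$$\ell_k+2\ell_n\le\varepsilon D_k,\qquad 2\ell_n\le\varepsilon b_e.$$

### 4.2 A stability test and a multiplier

**Lemma 4.3 (Stability test).** *Let $\gamma\ge0$ and $c>0$. Suppose that $\operatorname{Im}x^*T(j\nu)x>0$ for $\nu>1$ and $x\ne0$. Suppose also that for each $\nu\in[0,1]$ there is a positive diagonal matrix $\Pi$ with*

$$\operatorname{Re}\big[(1-j\gamma\nu)\,x^*\Pi T(j\nu)x\big]\ge c\,\nu^2x^*\Pi x\quad\text{for all }x.\tag{9}$$

*Then $\det T$ has no zero in $\operatorname{Re}s\ge0$ except possibly $s=0$. If $\ker T(0)$ has dimension one, this zero is simple.*

*Proof.* Put $T_h=(1-h)T+h(s^2+s+2)I$ for $0<h\le1$. For $\nu\in[0,1]$,

$$\operatorname{Re}[(1-j\gamma\nu)(2-\nu^2+j\nu)]=2-\nu^2+\gamma\nu^2>0.$$

For $\nu>1$, the added term has a positive imaginary part. Thus $T_h$ is nonsingular on the whole imaginary axis. The zeros of $\det T_h$ in the right half-plane are bounded uniformly in $h$. There are none for $h=1$, so there are none for any $h\in(0,1]$. Letting $h\to0$, Hurwitz's theorem shows that $\det T$ has no zero with $\operatorname{Re}s>0$. The hypotheses exclude zeros $s=j\nu\ne0$.

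Now let the real vector $x_0$ span $\ker T(0)$. The matrix $\Pi T(0)+T(0)^\top\Pi$ is positive semidefinite and its form vanishes at $x_0$. Hence $x_0^\top\Pi T(0)=0$. As $x_0^\top\Pi x_0\neq0$, the eigenvalue $0$ of $T(0)$ is simple. It continues to an analytic eigenvalue $\lambda(s)$ of $T(s)$, which is real for real $s$.

By (9), $\operatorname{Re}[(1-j\gamma\nu)\lambda(j\nu)]\ge c\nu^2$. If $\lambda'(0)=0$, this forces $\lambda''(0)<0$, so $\lambda(s)<0$ for small $s>0$. Then $T_h(s)$ is singular for some $h\in(0,1)$, a contradiction. ∎

**Lemma 4.4 (One multiplier for all RL elements).** *Let $0\le\gamma<2\sqrt2$ and $\nu\in[0,1]$. Put $u_\pm=1\pm\nu$, $w=-\nu u_++j\gamma\nu$, and*

$$N=(1+j\gamma\nu)I+\begin{bmatrix}\bar w\,u_-/u_+&-\bar w\,u_-/u_+\\ w&-w\end{bmatrix}.$$

*For $R>0$, $X\ge0$ and $\zeta\in\mathbb C^2$, let $J=\operatorname{diag}(\kappa(1+\nu),\kappa(\nu-1))\zeta$. Then*

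$$\operatorname{Re}\,(N\zeta)^*J\ \ge\ \tfrac12\Big(1-\frac{\gamma^2}{8}\Big)X|J|^2.\tag{10}$$

*Proof.* By continuity we may take $\nu<1$. Then $\zeta=(XI+R\Lambda)J$ with $\Lambda=\operatorname{diag}(-j/u_+,\,j/u_-)$. The Hermitian parts of $N\Lambda$ and of $N$ are

$$\begin{bmatrix}2\gamma\nu^2/u_+^2&0\\0&0\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}1-\nu+\nu^2&\bar w\nu/u_+\\ w\nu/u_+&1+\nu+\nu^2\end{bmatrix}.$$

The first is positive semidefinite. The second has trace $2(1+\nu^2)$ and determinant

$$1+\nu^2-\frac{\gamma^2\nu^4}{(1+\nu)^2}\ \ge\ (1+\nu^2)\Big(1-\frac{\gamma^2}8\Big),$$

because $(1+\nu)^2(1+\nu^2)\ge8\nu^4$. Its smaller eigenvalue is at least the determinant divided by the trace. ∎

We will also use three properties that follow from the definition of $N$:

$$N\mathbf 1=(1+j\gamma\nu)\mathbf 1,\qquad N=I+O(\nu),\qquad N_{12}=O(1-\nu).\tag{11}$$

### 4.3 The threshold

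**Theorem 4.5 (Plug-and-play threshold).**

*(a) For every $\tau\in(0,2\sqrt2)$ and $r>0$ there is $\varepsilon=\varepsilon(\tau,r)>0$ with the following property. In any islanded network satisfying Assumption 2.1, let a steady state be $\varepsilon$-light and satisfy*

$$\omega C_{dc,k}\le\tau\,G_{dc,k}\ \text{ for all converters},\qquad R_e\le rX_e\ \text{ for all branches}.$$

*Then it is stable.*

*(b) Take two identical converters with $\omega C_{dc}>2\sqrt2\,G_{dc}$, at no load and with common voltage $V$. Join them by one branch with $X=4|V|^2/(3M)$. This steady state is $\varepsilon$-light for every $\varepsilon>0$, and for all sufficiently small $R>0$ it has an eigenvalue with positive real part.*

*Proof of (a).* Fix $\gamma\in(\tau,2\sqrt2)$. The positive constants $c,c'$ and those in $O(\cdot)$ depend only on $\tau,\gamma,r$. They may change from line to line, and $\varepsilon\le1$ is taken small in comparison with them. The values of $|V|$ at the two ends of a branch are comparable, and so are those of $|\pi|$. On a branch,

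$$c\min(|u|,1)\le X_e|\kappa_e(u)|\le1.\tag{12}$$

Since $D_k>0$, inequality (6) gives the first hypothesis of Lemma 4.3. We prove (9).

Given $x$, take $p,q$ as in (4) and put

$$z_n=(\alpha_n,\beta_n)^\top=(p_n/V_n,\ q_n/\bar V_n)^\top.$$

On $\mathcal C$ we have $z_k=x_k\mathbf 1$ and $Nz_k=(1+j\gamma\nu)x_k\mathbf 1$. The DC side contributes

$$\operatorname{Re}\big[(1-j\gamma\nu)(j\nu D_k-\nu^2M_k)\big]\ge(\gamma-\tau)\nu^2D_k.\tag{13}$$

**Step 1: the range $\frac12\le\nu\le1$, with $\Pi=I$.** Multiply (5) by $(1-j\gamma\nu)\bar x_k$ and sum over $\mathcal C$. The bus terms vanish by (4), so we may add them:

$$\begin{aligned}2(1-j\gamma\nu)x^*Tx={}&2(1-j\gamma\nu)\sum_{k\in\mathcal C}(j\nu D_k-\nu^2M_k-Q_k)|x_k|^2\\&+\sum_n(Nz_n)^*\begin{bmatrix}\bar V_n(\mathcal K(1+\nu)p)_n\\ V_n(\mathcal K(\nu-1)q)_n\end{bmatrix}.\end{aligned}$$

The last sum splits over the circuit elements. Since $\kappa(\nu-1)$ vanishes at $\nu=1$, we measure all errors by $\tilde z_n=(\alpha_n,(1-\nu)\beta_n)^\top$.

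*Branches.* For $e=(k,n)$ put $h=1-V_n/V_k=O(\delta_e)$, $H=\operatorname{diag}(h,\bar h)$ and $\zeta=\Delta z+Hz_n$. With $J$ as in Lemma 4.4, the branch contributes

$$|V_k|^2\big(N\zeta+(HN-NH)z_n\big)^*J.$$

By (11),

$$(HN-NH)z_n=(h-\bar h)(N_{12}\beta_n,\,-N_{21}\alpha_n)^\top=O(\delta_e|\tilde z_n|).$$

By (12), $X_e|J|\ge c|\Delta\tilde z+H\tilde z_n|$. Hence (10) and Young's inequality bound the real part of the contribution from below by

$$c\,b_e|\Delta\tilde z|^2-c'b_e\delta_e^2|\tilde z_n|^2.$$

*Shunts.* A load contributes a nonnegative real part, by (10). A capacitor has $\kappa(\nu-1)=-(1-\nu)^2\omega C_n$. By (11), it contributes $O(\omega C_n|V_n|^2|\tilde z_n|^2)$.

*Reactive power.* We have $\sum_{\mathcal C}Q_k|x_k|^2=\sum_nQ_n|\alpha_n|^2$, and by (2) this sum also splits over the elements. The shunts give $O(\mathcal L(\alpha))$. The reactive powers entering a branch at its two ends are $O(b_e\delta_e)$, and their sum is $O(b_e\delta_e^2)$. A branch therefore gives

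$$O\big(b_e\delta_e|\Delta\alpha|(|\alpha_k|+|\alpha_n|)+b_e\delta_e^2|\alpha_n|^2\big).$$

Young's inequality and (13) now yield

$$\operatorname{Re}\big[(1-j\gamma\nu)x^*Tx\big]\ge c\,\mathcal D(x)+c\,\mathcal E(\tilde z)-c'\mathcal L(\tilde z).$$

By (8), $\mathcal L(\tilde z)\le\varepsilon(\mathcal E(\tilde z)+2\mathcal D(x))$. This proves (9) in the present range.

**Step 2: the range $0\le\nu\le\frac12$, with $\Pi=\operatorname{diag}(\pi_k)$.** The gain (13) is now only of order $\nu^2$, so errors of order $|x|^2$ and $\nu|x|^2$ must cancel exactly. Extend $x$ to all nodes, and define $y$, by

$$x_n=\tfrac12(\alpha_n+\beta_n),\qquad y_n=\tfrac12(\alpha_n-\beta_n).$$

Then $y=0$ on $\mathcal C$.

Let $\mathcal L_\pi,\mathcal E_\pi,\mathcal D_\pi$ be the three forms with each term weighted by $|\pi|$, taken at the first end in the case of a branch. We have $\mathcal E(|\pi|^{1/2}\zeta)\le c'(\mathcal E_\pi(\zeta)+\mathcal L_\pi(\zeta))$. Applying (8) to $|\pi|^{1/2}\zeta$ and absorbing the last term gives

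$$\mathcal L_\pi(\zeta)\le c'\varepsilon\big(\mathcal E_\pi(\zeta)+\mathcal D_\pi(\zeta)\big).\tag{14}$$

For a scalar function $g$ of $\nu$, write $\langle g\rangle=\operatorname{diag}\big(g(\nu),\overline{g(-\nu)}\big)$. For both orientations of each branch define

$$w_{kn}(\nu)=\pi_k\bar V_kV_n\,\kappa_e(1+\nu),\qquad g_{kn}(\nu)=\pi_k\bar V_k(V_k-V_n)\big(\kappa_e(1+\nu)-\kappa_e(1)\big).$$

For each node define

$$g_k(\nu)=\pi_k|V_k|^2\sum_{\text{shunts at }k}\big(\kappa(1+\nu)-\kappa(1)\big),$$

$$F_k=\sum_n\big(\langle w_{kn}\rangle(z_k-z_n)+\langle g_{kn}\rangle z_k\big)+\langle g_k\rangle z_k.$$

By (2), the two entries of $F_k$ are

$$\pi_k\big[\bar V_k(\mathcal K(1+\nu)p)_k-(Q_k+jP_k)\alpha_k\big],\qquad \bar\pi_k\big[V_k(\mathcal K(\nu-1)q)_k-(Q_k-jP_k)\beta_k\big].$$

Thus $F_k=0$ on $\mathcal B$, and (5) gives

$$2(1-j\gamma\nu)x^*\Pi Tx=2(1-j\gamma\nu)\sum_{k\in\mathcal C}\pi_k(j\nu D_k-\nu^2M_k)|x_k|^2+\sum_kz_k^*N^*F_k.\tag{15}$$

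On the left, $x$ is the original vector on $\mathcal C$. The last sum runs over all nodes.

Put $w^\pm=\frac12(w_{kn}\pm w_{nk})$, so that $w^-(0)=f_{kn}$. The branch $e=(k,n)$ contributes $A_1+A_2+A_3+A_4$ to the last sum in (15), where

$$\begin{aligned}A_1&=\Delta z^*N^*\langle w^+\rangle\Delta z,\\ A_2&=(z_k+z_n)^*\langle f_{kn}\rangle\Delta z,\\ A_3&=(z_k+z_n)^*\big(N^*\langle w^-\rangle-\langle f_{kn}\rangle\big)\Delta z+z_k^*N^*\langle g_{kn}\rangle z_k-z_n^*N^*\langle g_{kn}\rangle z_n,\\ A_4&=z_n^*N^*\langle g_{kn}+g_{nk}\rangle z_n.\end{aligned}$$

For every circuit element, $\kappa(u)/\kappa(1)$ is analytic and bounded by $7$ on the disc $|u-1|\le\frac34$. Its first two derivatives are therefore bounded on $[\frac12,\frac32]$ by an absolute constant.

*The term $A_1$.* We have $w^+(\nu)=|\pi_k||V_k|^2(1+O(\varepsilon))\kappa_e(1+\nu)$. By (10) and (12),

$$\operatorname{Re}A_1\ge c|\pi_k|b_e|\Delta z|^2.$$

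*The term $A_2$.* Write $f=f_{kn}=O(|\pi_k|b_e\delta_e)$. Then

$$\operatorname{Re}A_2=\operatorname{Re}f\cdot\Delta(|z|^2)-2\operatorname{Im}f\cdot\operatorname{Im}\big[(\bar x_k+\bar x_n)\Delta y+(\bar y_k+\bar y_n)\Delta x\big].$$

Since $(\bar x_k+\bar x_n)\Delta y=2\Delta(\bar xy)-(y_k+y_n)\Delta\bar x$, this equals

$$\operatorname{Re}f\cdot\Delta(|z|^2)-4\operatorname{Im}f\cdot\Delta\operatorname{Im}(\bar xy)+O\big(|\pi_k|b_e\delta_e(|y_k|+|y_n|)|\Delta z|\big).$$

Summed over the branches, the first term vanishes by (7). The second also sums to zero, because $\sum_n\operatorname{Im}f_{kn}=0$ on $\mathcal B$ and $y=0$ on $\mathcal C$.

*The term $A_3$.* Both $N^*\langle w^-\rangle-\langle f_{kn}\rangle$ and $\langle g_{kn}\rangle$ are $O(\nu|\pi_k|b_e\delta_e)$. Hence

$$A_3=O\big(\nu|\pi_k|b_e\delta_e(|z_k|+|z_n|)|\Delta z|\big).$$

*The term $A_4$ and the shunts.* Suppose that $g(0)=0$ and $|g'|,|g''|\le a$ on $[-\frac12,\frac12]$. Then $g(\nu)+\overline{g(-\nu)}$ has real part $O(a\nu^2)$ and imaginary part $O(a\nu)$. By (11),

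$$\begin{aligned}\operatorname{Re}z_n^*N^*\langle g\rangle z_n&=\operatorname{Re}\big[(1-j\gamma\nu)\big(g(\nu)+\overline{g(-\nu)}\big)\big]|x_n|^2+O(a\nu|y_n||z_n|)\\&=O\big(a(\nu^2|x_n|^2+|y_n|^2)\big).\end{aligned}$$

This applies to $g_n$ with $a=O(|\pi_n|\ell_n)$. It also applies, with $a=O(|\pi_n|b_e\delta_e^2)$, to

$$g_{kn}+g_{nk}=(\pi_k\bar V_k-\pi_n\bar V_n)(V_k-V_n)\big(\kappa_e(1+\nu)-\kappa_e(1)\big).$$

Collecting these estimates, and using Young's inequality and (13), we obtain

$$\operatorname{Re}\big[(1-j\gamma\nu)x^*\Pi Tx\big]\ge c\,\nu^2\mathcal D_\pi(x)+c\,\mathcal E_\pi(z)-c'\big(\nu^2\mathcal L_\pi(x)+\mathcal L_\pi(y)\big).$$

Apply (14) to $x$ and to $y$, and note that $\mathcal D_\pi(y)=0$. For small $\varepsilon$,

$$\operatorname{Re}\big[(1-j\gamma\nu)x^*\Pi Tx\big]\ge c\,\nu^2\mathcal D_\pi(x)+c\,\mathcal E_\pi(z).\tag{16}$$

This proves (9). At $\nu=0$ it also shows that $T(0)x=0$ forces $z$ to be constant, so $\ker T(0)$ is spanned by $\mathbf 1$. Lemmas 2.3 and 4.3 complete the proof of (a).

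*Proof of (b).* Here $\pi=\mathbf 1$, $\delta_e=0$ and $\ell_n=0$. Put $\rho=R/X$. By (3), the mode $x=(1,-1)^\top$ has the characteristic equation

$$(Ms^2+Ds)\big((s+\rho)^2+1\big)+\tfrac32M(s^2+\rho s+1)=0.$$

For $\rho=0$ it has the simple root $s=j$. Implicit differentiation gives

$$\frac{ds}{d\rho}=\frac{M/4-jD}{M/2+jD},\qquad \operatorname{Re}\frac{ds}{d\rho}=\frac{M^2/8-D^2}{M^2/4+D^2}>0.\qquad∎$$

**Remark 2 (The role of the filter).** The reactance in (b) includes both filter inductors. A prescribed filter that is large or lossy enough excludes this example. The threshold is exact among conditions that involve only the DC circuit.

**Remark 3 (Comparison with constant amplitude).** Under (1), the voltage amplitude is proportional to the frequency. Suppose instead that the amplitude is held constant, as in the simplest virtual synchronous machine. For two unloaded units at $\rho=0$, the equation in (b) becomes

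$$(Ms^2+Ds)(s^2+1)+2|V|^2/X=0.$$

Its third Hurwitz determinant is $-2D^2|V|^2/X<0$. That control is thus unstable at small $R$ for all $M,D,X>0$, and it has no such threshold.

**Remark 4 (The parameters of [1]).** The values $C_{dc}=1$ mF and $G_{dc}=0.1$ S give $\omega C_{dc}/G_{dc}\approx3.14$ at 50 Hz. A proportional DC gain of 0.012 S brings this ratio below $2\sqrt2$.

## 5 Stability analysis without DC-side damping

We now add at least one infinite bus to the connected graph, that is, a node with prescribed voltage $V_ne^{j\omega t}$. Infinite buses are grounded in the linearization, and (3)–(6) remain valid.

Let $B=\operatorname{Re}\mathcal K(1)+C$ on the nodes $\mathcal C\cup\mathcal B$, where $C=\operatorname{diag}(\omega C_n)$. Thus $B$ is the grounded Laplacian of the branches and loads, with weights $X/(R^2+X^2)$. Define

$$W=B-4C-2\operatorname{diag}\Big(\frac{Q_k+M_k}{|V_k|^2}\Big),$$

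where the last matrix is zero on $\mathcal B$.

**Theorem 5.1 (Damping-free criterion).** *If $W\succ0$ and $B\succeq C$, then the grid-connected steady state is stable, whatever the values $G_{dc,k}\ge0$.*

The second inequality is automatic if there are no capacitors. It follows from the first if $Q_k+M_k\ge0$ for all $k$.

*Proof.* For a branch or load, $\operatorname{Re}\kappa(u)=u^2X/(R^2+u^2X^2)$. This is at least $\operatorname{Re}\kappa(1)$ for $u\ge1$, and at least $u^2\operatorname{Re}\kappa(1)$ for $|u|\le1$. For $\nu\in[0,1]$, equations (4) and (5) therefore give

$$\begin{aligned}2\operatorname{Re}x^*T(j\nu)x&\ge p^*(B-4C)p+(1-\nu)^2q^*(B-C)q-2x^*(Q+M)x\\&\ge p^*Wp.\end{aligned}$$

So (9) holds with $\gamma=0$ and $\Pi=I$, and $T(0)$ is nonsingular. For $\nu>1$ and $x\neq0$ we have $\operatorname{Im}p^*\mathcal K(1+\nu)p>0$, because every branch is lossy and the graph is connected and grounded. By (6), Lemma 4.3 applies. ∎

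**Theorem 5.2 (Sharpness).** *Consider a grid-connected network without capacitors, with $G_{dc,k}=0$, and with $R=\rho X$ for all branches and loads. Fix the reactances, the $M_k$ and the voltages of the converters and infinite buses, and let $i_{dc,k}$ supply the resulting power. Suppose that $W_0=\lim_{\rho\to0}W$ has a negative eigenvalue. Then, for all sufficiently small $\rho>0$, the linearization has an eigenvalue with positive real part.*

*Proof.* Here $Y(s)=\Gamma/(s+\rho)$, where $\Gamma\succ0$ is the Schur complement of $\lim_{\rho\to0}B$ onto $\mathcal C$. With $A=E^*\Gamma E$,

$$T(s)=Ms^2-Q(\rho)+\frac12\Big[\frac{s+j}{s+j+\rho}A+\frac{s-j}{s-j+\rho}\bar A\Big].$$

The bus block of $W_0$ is positive definite. Taking its Schur complement shows that $\hat W=\frac12A-Q(0)-M$ has a negative eigenvalue.

Put $H=\operatorname{Re}A-Q(0)$. Choose real $M$-orthonormal vectors $x_i$ with $Hx_i=\lambda_iMx_i$, and let $a_i=x_i^\top Ax_i>0$. There are three cases.

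*Case 1: $\min\lambda_i<1$.* At $\rho=0$ we have $T^{-1}=\sum_ix_ix_i^\top/(s^2+\lambda_i)$ and

$$x_i^\top(\partial_\rho T)x_i=-d_i-\frac{a_is}{s^2+1},$$

with constants $d_i$. Take a contour that encloses the zeros $\pm\sqrt{-\lambda_i}$ with $\lambda_i<1$, and neither the other zeros nor $\pm j$. Let $\Sigma(\rho)$ be the sum of the enclosed zeros of $\det T$. Then $\Sigma(0)=0$. The argument principle and an integration by parts give

$$\Sigma'(0)=-\frac1{2\pi j}\oint\operatorname{tr}(T^{-1}\partial_\rho T)\,ds=\sum_{\lambda_i<1}\frac{a_i}{1-\lambda_i}>0.$$

So one of these zeros has a positive real part for small $\rho>0$.

*Case 2: $\min\lambda_i>1$.* Locally uniformly in $\operatorname{Re}\zeta>0$,

$$T(j+\rho\zeta)\to\hat W+\frac{\zeta}{2(\zeta+1)}\bar A.$$

For real $\zeta\geq0$ the limit is Hermitian. It has a negative eigenvalue at $\zeta=0$ and tends to $H-M\succ0$ as $\zeta\to\infty$. Its determinant therefore has an isolated zero $\zeta>0$. Hurwitz's theorem gives the required zero of $\det T$.

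*Case 3: $\min\lambda_i=1$.* Now

$$T(j+\sqrt\rho\,\zeta)=H-M+\sqrt\rho\,\Big(2j\zeta M-\frac{\bar A}{2\zeta}\Big)+O(\rho).$$

Let $d=\dim\ker(H-M)$, and let $A_0\succ0$ be the matrix of the form $\bar A$ on this kernel in the basis $x_i$. Then $\rho^{-d/2}\det T$ converges to a nonzero multiple of $\det(2j\zeta I-A_0/(2\zeta))$. The limit vanishes at $\zeta=\frac12\sqrt a\,e^{-j\pi/4}$ for each eigenvalue $a$ of $A_0$. Hurwitz's theorem applies again. ∎

**Remark 5 (A 60° limit).** Take one converter on an infinite bus, with equal amplitudes $|V|$ and load angle $\vartheta$. As $\rho\to0$, the criterion becomes

$$\cos\vartheta>\frac12+\frac{MX}{|V|^2}.$$

In this limit, an undamped converter loses stability before 60°, well short of the static limit of 90°.

*To summarize*, strong lines and a small DC capacitor help to satisfy this criterion. Low inertia can take the place of damping.

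## 6 Case study: radial and meshed topologies

We return to islanded networks and give three settings in which the penalty factors disappear from the hypotheses.

### 6.1 Tree and star topologies

Put $\delta_e^V=|\log(V_k/V_n)|$, and let $\mathcal L^V$ be $\mathcal L$ with $\delta_e$ replaced by $\delta^V_e$.

**Theorem 6.1 (Radial networks).** *For $\tau\in(0,2\sqrt2)$ and $r>0$ there is $\varepsilon_1=\varepsilon_1(\tau,r)>0$ with the following property. Let the graph be a tree, with $M_k\le\tau D_k$ and $R_e\le rX_e$. Suppose that $|\log(V_n/V_0)|\le\varepsilon_1$ for some phasor $V_0$ and all $n$, and that $\mathcal L^V\le\varepsilon_1(\mathcal E+\mathcal D)$. Then the steady state is stable.*

*Proof.* By Theorem 4.5, it suffices to show that the steady state is $O(\varepsilon_1)$-light, with a constant depending only on $r$. Rotate so that $V_0>0$, and let $\vartheta_n=\arg V_n$. We seek $\pi_n=\psi_nV_n/\bar V_n$. Then

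$$2f_{kn}=\tilde\kappa_e(\psi_k-\psi_n),\qquad \tilde\kappa_e=\kappa_e(1)V_kV_n.$$

The angle $a_e=\arg\tilde\kappa_e$ satisfies $|a_e|\le\arctan r+2\varepsilon_1$.

*Existence.* Consider the cube of real node functions $\varphi$ with $|\varphi_n|\le2\varepsilon_1$ and with $\varphi=-2\vartheta$ on $\mathcal C$. Since the graph is a tree, we can choose moduli, equal to one at a root, such that $\psi=|\psi|e^{j\varphi}$ satisfies

$$\operatorname{Re}(\tilde\kappa_e\psi_k)=\operatorname{Re}(\tilde\kappa_e\psi_n)=:\lambda_e>0$$

on every branch. Then $\log(\psi_k/\psi_n)=O(|\Delta\varphi|)$, and

$$2f_{kn}=j\lambda_e\big(\tan(a_e+\varphi_k)-\tan(a_e+\varphi_n)\big)=j\,d_e(\varphi)\,\Delta\varphi.$$

The weights $d_e(\varphi)$ are positive, continuous in $\varphi$, and comparable to $|\psi_k|b_e$.

Map $\varphi$ to the function that equals $-2\vartheta$ on $\mathcal C$ and is harmonic on $\mathcal B$ for these weights. By the maximum principle, this continuous map sends the cube into itself. Brouwer's theorem gives a fixed point, and there (7) holds. The function $\xi=\arg\pi=\varphi+2\vartheta$ vanishes on $\mathcal C$ and satisfies $|\xi|\le4\varepsilon_1$. Moreover,

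$$\delta_e=O(|\Delta\varphi|+\delta_e^V)=O(\varepsilon_1).$$

*The load inequality.* It is enough to prove (8) for real $\zeta\ge0$. Put $\zeta_e^2=\zeta_k^2+\zeta_n^2$. Since $\varphi$ is harmonic on $\mathcal B$ and $\xi=0$ on $\mathcal C$,

$$\sum_ed_e\,\Delta\varphi\;\Delta\big(\xi\zeta^2/|\psi|\big)=0.$$

Use the discrete product rule, together with $\Delta\xi=\Delta\varphi+O(\delta_e^V)$ and

$$|\psi_k|\,\big|\Delta(\zeta^2/|\psi|)\big|=O\big(|\Delta\zeta|\zeta_e+|\Delta\varphi|\zeta_e^2\big).$$

This gives

$$\sum_eb_e|\Delta\varphi|^2\zeta_e^2\le c'\sum_eb_e|\Delta\varphi|\,\zeta_e\big(\delta_e^V\zeta_e+\varepsilon_1|\Delta\zeta|+\varepsilon_1|\Delta\varphi|\zeta_e\big).$$

For small $\varepsilon_1$, Young's inequality bounds the left side by $c'(\mathcal L^V(\zeta)+\varepsilon_1^2\mathcal E(\zeta))$. Hence $\mathcal L\le c'\varepsilon_1(\mathcal E+\mathcal D)$. ∎

### 6.2 Identical units on a mesh

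**Corollary 6.2 (Identical units).** *For $\tau\in(0,2\sqrt2)$ and $r>0$ there is $\varepsilon_2=\varepsilon_2(\tau,r)>0$ with the following property. Let a unit consist of a converter with $M\le\tau D$, a filter branch with reactance $X_f$, and a bus with shunts. Let $S$ be the sum of the apparent powers of the shunts in a steady state of the unit, with converter voltage $V$. Suppose that*

$$S\le\varepsilon_2\min\big(D,\ |V|^2/X_f\big)$$

*and that the bus voltage has amplitude at least $|V|/2$. Join the buses of any number of copies by any connected graph of lines. If all branches satisfy $R_e\le rX_e$, then the steady state in which all units are in phase is stable.*

*Proof.* Take $\pi_k=1$ at each converter and $\pi_n=\bar V_kV_n/(V_k\bar V_n)$ at its bus. Then every $f_{kn}$ vanishes, and $\delta_e=0$ on the lines. On a filter, $|V_k/V_n-1|=O(X_fS/|V|^2)$. The same bound holds for $\delta_e$ and for $\arg\pi_n$. Hence $\ell_k,\ell_n=O(S)$, and Remark 1 and Theorem 4.5 apply. ∎

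### 6.3 An explicit margin

We have not computed $\varepsilon(\tau,r)$ in general. For networks without buses, the constants are easy to follow.

**Proposition 6.3 (Explicit local test).** *Let the graph be a tree with a converter at every node. Suppose that every branch has $R_e\le X_e$ and an angle difference of at most 5°. Let $S_k$ be the sum of the apparent powers entering the branches and loads at node $k$. If*

$$2D_k>M_k+20\,S_k\quad\text{for all }k,$$

*then the steady state is stable.*

*Proof.* Take $\gamma=2$ and use (15) on all of $[0,1]$, with $z_k=x_k\mathbf 1$. From

$$\kappa(u)-\kappa(1)=\frac{jR(u-1)}{(R+jX)(R+juX)}$$

we get

$$|\kappa(1\pm\nu)-\kappa(1)|\le\nu|\kappa(1)|,\qquad |\kappa(1+\nu)+\kappa(1-\nu)-2\kappa(1)|\le2\nu^2|\kappa(1)|.$$

Concavity of $|\kappa|$ on $[0,\infty)$ gives $|\kappa(1+\nu)|+|\kappa(1-\nu)|\le2|\kappa(1)|$. For a complex number $\zeta$, put

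$$G(\zeta)=\tfrac12(1-2j\nu)\big(\zeta\kappa(1+\nu)+\overline{\zeta\kappa(1-\nu)}\big).$$

It follows that

$$|\operatorname{Re}(G-\zeta\kappa(1))|\le3\nu^2|\zeta\kappa(1)|,\qquad|\operatorname{Im}G|\le3\nu|\zeta\kappa(1)|,\qquad |G|\le\sqrt5\,|\zeta\kappa(1)|.$$

Lemma 4.4 gives $\operatorname{Re}G(1)\ge\frac18\operatorname{Re}\kappa(1)$.

On a branch let $a=\arctan(R_e/X_e)$ and $\vartheta=\arg(V_k/V_n)$. Along the tree, choose $\pi>0$ such that $\pi_k=\lambda_e\cos(a+\vartheta)$ and $\pi_n=\lambda_e\cos(a-\vartheta)$ for some $\lambda_e>0$. Then $\operatorname{Re}f_{kn}=0$, and $w^\pm=\zeta^\pm\kappa_e(1+\nu)$ with

$$\zeta^+=\lambda_e|V_kV_n|(\cos a\cos^2\vartheta+j\sin a\sin^2\vartheta),\qquad|\zeta^-|=\lambda_e|V_kV_n\sin\vartheta|\cos\vartheta.$$

Let $\phi=|\zeta^-\kappa_e(1)|$, and let $S_{kn}$ be the apparent power entering the branch at $k$. Since $a\le45°$ and $|\vartheta|\le5°$, we have $\operatorname{Re}G(\zeta^+)>0$ and

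$$\frac{\phi}{\operatorname{Re}G(\zeta^+)}\le\frac{|\tan\vartheta|}{\frac18\cos^2a-\sqrt5\sin a\tan^2\vartheta}\le1.74,\qquad \frac{\phi}{\pi_k}\le\frac{S_{kn}}{\cos a-\sin a|\tan\vartheta|}\le1.55\,S_{kn}.$$

The second bound also holds with $k$ and $n$ exchanged.

The terms of (15) containing $w^\pm$ contribute to $\operatorname{Re}[(1-2j\nu)x^*\Pi Tx]$ the amount

$$\operatorname{Re}G(\zeta^+)|\Delta x|^2+\operatorname{Re}G(\zeta^-)\,\Delta(|x|^2)-2\operatorname{Im}G(\zeta^-)\operatorname{Im}(\bar x_nx_k).$$

Since $|\operatorname{Im}(\bar x_nx_k)|\le|\Delta x|\min(|x_k|,|x_n|)$, this is at least

$$-(3+4.5\cdot1.74)\,\nu^2\phi\,(|x_k|^2+|x_n|^2).$$

The terms containing $g_{kn}$ and $g_k$ contribute at least $-3\nu^2\pi_kS_k|x_k|^2$ at node $k$. As $3+1.55(3+4.5\cdot1.74)<20$, the total is at least

$$\nu^2\sum_k\pi_k(2D_k-M_k-20S_k)|x_k|^2.$$

At $\nu=0$ the form equals $\sum_e\operatorname{Re}G(\zeta^+)|\Delta x|^2$, so $\ker T(0)$ is spanned by $\mathbf 1$. Lemma 4.3 applies. ∎

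For example, a converter with 2% droop has $D_k=50$ per unit. With $M_k=20$ per unit, the test admits any $S_k$ below 4 per unit, however long the feeder is.

## 7 Conclusion and outlook

For lightly loaded islanded networks with bounded R/X ratios, one number decides whether matching control is plug-and-play. If $\omega C_{dc}/G_{dc}$ is below $2\sqrt2$, the converters are locally stable with a load margin that does not shrink as the network grows or its lines become stronger. If it is above, a single RL branch can destabilize two of them. On a grid-connected network, the inequalities of Theorem 5.1 give local stability with no DC-side damping at all.

Several questions remain open. All results are local and concern impedance loads, and we give no estimate of the region of attraction. We have not treated the borderline value $2\sqrt2$, and the load margin is explicit only in Proposition 6.3. Finally, we do not know whether the hypothesis on the penalty factors can be removed for meshed networks, as Theorem 6.1 removes it for trees.
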